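# Limits of Combined Evidence: Snapshot Bounds for CTL\* Witnesses and Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rensink observed that the minimal witnesses and counterexamples of a CTL formula $\mathsf E[p\,\mathsf U\,q]$ or $\mathsf{EG}\,p$, for all states at once, fit into a single snapshot, from which each is read off as a reachable fragment. We ask how many snapshots other operators need on finite deadlock-free systems with $n$ states. Our main results concern *regular untils*, which have propositions as arguments and test a regular property of a path up to its first final state. For minimal *natural* evidence we prove a dichotomy: the number of snapshots is either bounded or linear, and one can decide which. Without naturalness there is no such gap: for every rational $\alpha\in(0,1]$ we construct a regular until in CTL\* that needs $\Theta(n^\alpha)$ snapshots. We also show that the CTL formula $\mathsf E[\mathsf{AG}\,p\ \mathsf U\ q]$ can need $n-1$ snapshots.

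## 1 Introduction

A model checker delivers a verdict for every state, and a user may want any of these verdicts explained. Rensink [10] explains a verdict by *evidence*: a fragment of the system that forces the verdict however the fragment is completed. Evidence for satisfaction is a witness, and evidence for violation is a counterexample. Evidence is *natural* if it records all arguments of the operator in every state that it continues from.

In principle, $n$ states call for $n$ pictures. For the CTL operators $\mathsf{EU}$ and $\mathsf{EG}$, however, Proposition 21 of [10] provides one submodel whose fragment reachable from any state is minimal evidence for that state, and likewise for natural evidence. This is what reduces a visualised proof to one snapshot per operator. Whether such advantages survive in CTL\* is left there as future work.

We measure how far the result extends by counting snapshots. There are two questions:

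*(i)* for which operators does minimal natural evidence fit into a bounded number of snapshots, and how many are needed otherwise; and

*(ii)* does the answer change when naturalness is dropped?

We work with finite deadlock-free systems. For counterexamples we answer *(i)* for all $\omega$-regular path operators, and for witnesses we answer it for regular untils. In both cases the number is bounded or linear. The answer to *(ii)* is yes: regular untils then exhibit a dense set of growth exponents.

Section 2 fixes the terminology, and Section 3 gives two small formulas that need linearly many snapshots. Sections 4 and 5 contain the main results. Sections 6 and 7 discuss related work and conclude. All proofs are in Appendix A.

## 2 Definitions

Fix a finite set $P$ of propositions, which serve as the children of the operator to be explained. A *label* is a partial function from $P$ to $\{0,1\}$. A *letter* is a total label, and $\Sigma$ is the set of letters. A letter $a$ *extends* a label $\lambda$ if $\lambda\subseteq a$. We also use letters and sets of letters as propositional formulas.

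**Definition 1 (model, submodel, system).** A *model* $M=\langle S,C,R,L\rangle$ has states $S$, *closed* states $C\subseteq S$, transitions $R\subseteq S\times S$, and a label $L(s)$ for every state. States outside $C$ are *open*, and states without successors are *terminal*.

A model $E$ is a *submodel* of $M$, written $E\sqsubseteq M$, if its states, closed states, transitions and labels are contained in those of $M$, and every closed state of $E$ has the same successors in both.

A *system* is a finite model whose states are all closed, non-terminal and totally labelled. A *completion* of $E$ is a system $N\sqsupseteq E$.

A terminal state of a submodel of a system is necessarily open. A path through totally labelled states *spells* a word over $\Sigma$.

A *path operator* is a formula $\varphi=\mathsf E\Pi$ with $\Pi\subseteq\Sigma^\omega$ $\omega$-regular. A state of a system satisfies it if some infinite path from that state spells a word in $\Pi$. This covers every CTL\* formula $\mathsf E\theta$ with $\theta$ an LTL formula over $P$.

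**Definition 2 (evidence).** A submodel $E$ of a system is a *witness* for its state $s$ if $s$ satisfies $\varphi$ in every completion of $E$, and a *counterexample* if $s$ does so in none. Both are called *evidence* for $s$. A model is *natural* if its non-terminal states are totally labelled. *Minimal [natural] evidence* is $\sqsubseteq$-minimal among the [natural] evidence for $s$.

These are the notions of [10] for propositional children, with two adjustments. We exclude deadlocks, as is customary for CTL\*, and we apply naturalness to all operators. Allowing infinite completions would not affect our proofs.

Let $E|_s$ be the part of $E$ reachable from $s$.

**Definition 3 (snapshot number).** A submodel $E$ of a system $M$ *displays* a state $s$ [*naturally*] if $E|_s$ is minimal [natural] evidence for $s$. We write $\mathrm{snap}_\varphi(n)$ [$\mathrm{nsnap}_\varphi(n)$] for the least number of submodels that together display all states [naturally], maximised over systems with at most $n$ states. A superscript $+$ or $-$ restricts the requirement to states that satisfy, respectively violate, $\varphi$.

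All these numbers are at most $n$. In these terms, [10] gives $\mathrm{snap}=\mathrm{nsnap}=1$ for $\mathsf E[p\,\mathsf U\,q]$ and $\mathsf{EG}\,p$.

Call two submodels *compatible* if each common state has the same label and successors in both, and is closed in both or in neither. Counting snapshots is then a colouring problem.

**Lemma 4 (compatibility).** *In minimal [natural] evidence for $s$, every state is reachable from $s$. A set of states can be displayed [naturally] by one submodel if and only if its members have pairwise compatible minimal [natural] evidence.*

**Example 5.** Our running example is $\varphi_0=\mathsf E\big((\neg q\,\mathsf U\,p)\wedge\mathsf Fq\big)$: one can reach the exit $q$, having first picked up the key $p$. The *corridor* has states $t_1,\dots,t_n$, where $p$ holds only in $t_1$ and $q$ only in $t_n$:

$$t_1\rightleftarrows t_2\rightleftarrows\cdots\rightleftarrows t_{n-1}\to t_n\circlearrowleft$$

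From $t_i$ with $i<n$, one has to walk back to $t_1$ and then forward to $t_n$. ∎

## 3 Two Linear Lower Bounds

Every state of the corridor needs a different set of backward transitions. A conjunction of two untils therefore already rules out all sharing.

**Proposition 6 (no combination for a CTL\* operator).** *For $n\ge3$, $\mathrm{snap}_{\varphi_0}(n)=\mathrm{nsnap}_{\varphi_0}(n)=n$.*

A similar effect occurs inside CTL when the value of a child in one state restricts its value in another. Such children are called *constrained* in [10]. In the next statement only, labels record the children $\mathsf{AG}\,p$ and $q$. Completions are then systems over $\{p,q\}$ in which the recorded values are correct.

**Proposition 7 (no combination for constrained children).** *For every $n\ge2$ there is a system with $n$ states in which minimal evidence for $\mathsf E[\mathsf{AG}\,p\ \mathsf U\ q]$ needs at least $n-1$ snapshots.*

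Thus the minimality clause of [10, Prop. 21], if read semantically, needs a restriction on the children, such as the one imposed in [10, Cor. 15]. Its reading in terms of the syntactic conditions of [10] is not affected.

## 4 Natural Evidence

We generalise $\mathsf{EU}$ by allowing any regular condition on the path up to the state that ends the until.

**Definition 8 (regular until).** Let $\Sigma$ be partitioned into *non-final* letters $A$ and *final* letters $B$, and let $K\subseteq A^*B$ be regular. The path operator $\mathsf E(K\Sigma^\omega)$ is a *regular until*.

For instance, $\varphi_0$ is obtained by letting $B$ be the letters with $q$, and $K$ the words of $A^*B$ in which $p$ occurs.

Table 1 lists the conditions that govern the number of snapshots. It uses the following notions.

- A finite word is *live* if it is a prefix of a word in $\Pi$, and *dead* otherwise. It is *undecided* if it is live and also a prefix of an infinite word outside $\Pi$.
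- A label *kills* a word $u$ if $ub$ is dead for every letter $b$ extending the label. A *minimal killer* of $u$ is a $\subseteq$-minimal such label.
- $U(b,a)$ is the set of live words $u$ that start with $b$ and for which $ua$ is dead.
- For a regular until and $w\in A^*B$, we put $\mathrm{Pre}(w)=\{u\in A^*\mid uw\in K\}$.

**Table 1.** Conditions for a bounded number of natural snapshots.

| Name | Condition |
|---|---|
| (C1) | If $U(b,a)\neq\emptyset$, then no undecided word starts with $b$ and ends with $a$. |
| (C2) | If $U(b,a)\neq\emptyset$, then some label $\lambda\subseteq a$ is a minimal killer of every $u\in U(b,a)$. |
| (S) | If $v,x\in A^+$ and $w\in A^+B$ start with the same letter and $\mathrm{Pre}(xw)=\mathrm{Pre}(w)$, then $uvw\in K$ implies $uw\in K$ for all $u\in A^*$. |

Conditions (C1) and (C2) say that the first and current letters determine whether a counterexample stops and what it must record there. Condition (S) permits shortcuts: a detour $v$ may be skipped if it leads to a position where a loop $x$ would go unnoticed.

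**Theorem 9 (natural counterexamples).** *Let $\varphi$ be any path operator. If (C1) and (C2) hold, then $\mathrm{nsnap}^-_\varphi(n)\le|\Sigma|$. Otherwise $\mathrm{nsnap}^-_\varphi(n)=\Theta(n)$.*

**Theorem 10 (natural witnesses).** *Let $\varphi$ be a regular until. If (S) holds, then $\mathrm{nsnap}^+_\varphi(n)=O(1)$. Otherwise $\mathrm{nsnap}^+_\varphi(n)=\Theta(n)$.*

For the upper bound in Theorem 10, we use shortcuts to route all witnesses so that each has only boundedly many exceptional states. We then colour the witnesses by their behaviour at those states.

**Corollary 11 (dichotomy).** *For a regular until $\varphi$, $\mathrm{nsnap}_\varphi(n)$ is $O(1)$ if (C1), (C2) and (S) hold, and $\Theta(n)$ otherwise. Given an automaton for $K$, it is decidable which case applies.*

**Example 12.** The operator $\varphi_0$ violates (S). Writing letters as sets of true propositions, take $u=\epsilon$, $v=\emptyset\{p\}$, $x=\emptyset$ and $w=\emptyset\{q\}$.

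In contrast, consider "$q$ is reached, and $p$ holds in the two states just before the first $q$". If $\mathrm{Pre}(xw)=\mathrm{Pre}(w)$, this set equals $\mathrm{Pre}(xxw)$, which is $\emptyset$ or $A^*$. So (S) holds. Only final letters turn a live word into a dead one, and the minimal killer is always $\{q\mapsto1\}$, so (C1) and (C2) hold too. Boundedly many snapshots therefore suffice.

One snapshot does not. On a chain spelling $\{p\}\{p\}\{q\}$, the second state is open in the witness for the first, but closed in its own counterexample. ∎

## 5 Minimal Evidence

Without naturalness, a state inside a witness may have several minimal labels. We exploit this to build states that can serve any $k$ out of $r$ kinds of witness in one snapshot, but no more.

**Definition 13 (the operators $\varphi_{r,k}$).** Let $1\le k<r$. The *base propositions* are $c_0,\dots,c_r$, together with $x_I$ for every $k$-element set $I\subseteq\{1,\dots,r\}$. The set $P$ consists of these and a *twin* $p'$ for every base proposition $p$.

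A letter is *clean* if all twins agree, and *dirty* otherwise. We name the following clean letters.

- In $\gamma_i$, the only true base proposition is $c_i$. The letters $\gamma_1,\dots,\gamma_r$ are the *modes*.
- In the *hub* letter $\eta$, the true base propositions are exactly the $x_I$.
- For $1\le i\le r$, the set $\Delta_i$ consists of the clean letters in which $x_I$ is true for some $I\ni i$.
- A *goal* is a letter of $\bigcup_i\Delta_i$ other than $\eta$.

Then

$$\varphi_{r,k}=\mathsf E\Big((\neg\mathit{goal}\ \mathsf U\ \mathit{dirty})\ \vee\ \big(\gamma_0\wedge\mathsf X(\mathit{mode}\wedge(\mathit{step}\ \mathsf U\ \mathit{goal}))\big)\Big),$$

where $\mathit{step}=(\eta\wedge\mathsf X\,\mathit{mode})\vee\bigvee_{i=1}^r(\gamma_i\wedge\mathsf X\,\Delta_i)$.

This is a regular until whose final letters are the goals and the dirty letters. Its language $K$ consists of the words in $A^*B$ that end in a dirty letter, together with the set $K_0$ of words

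$$\gamma_0\ \gamma_{i_1}\,\eta\,\gamma_{i_2}\,\eta\cdots\eta\,\gamma_{i_h}\ g\qquad(h\ge1,\ \ 1\le i_1,\dots,i_h\le r,\ \ g\in\Delta_{i_h}\setminus\{\eta\}).$$

A witness that enters a hub from mode $i$ only has to record one $x_I$ with $i\in I$, and that label serves exactly $k$ modes. The twins serve a different purpose. They force counterexamples to be totally labelled, so that all counterexamples are compatible.

**Theorem 14 (intermediate growth).** *For all $1\le k<r$,*

$$\mathrm{snap}_{\varphi_{r,k}}(n)=\Theta\big(n^{1-\log_rk}\big)\qquad\text{whereas}\qquad\mathrm{nsnap}_{\varphi_{r,k}}(n)=O(1).$$

Taking $r=2^b$ and $k=2^{b-a}$ yields the exponent $a/b$.

**Corollary 15 (every rational exponent).** *For every rational $\alpha\in(0,1]$ there is a regular until $\varphi$ in CTL\* with $\mathrm{snap}_\varphi(n)=\Theta(n^\alpha)$.*

Irrational exponents occur as well: $\varphi_{3,2}$ has exponent $1-\log_32\approx0.369$.

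## 6 Related work

Closed states, natural evidence and combined evidence are due to Rensink [10]. Quantifying over all completions of a partial model goes back to the thorough semantics of Bruns and Godefroid [3]. Tree-like counterexamples [5], minimum tree-like witnesses [7] and evidence for fixpoint logics [6] explain one verdict at a time. We know of no earlier bounds on the number of submodels needed to display minimal evidence for all states, beyond the single snapshot of [10].

A combined witness resembles a positional strategy that wins from every state of a one-player game. Casares and Ohlmann [4] characterise the positional $\omega$-regular objectives. Bouyer, Fijalkow, Randour and Vandenhove [2] characterise the memory needed for regular reachability objectives. Snapshots differ from memory, which is always bounded for a fixed regular objective: a strategy can change its memory state along a path, whereas a displayed witness must stay in one snapshot. Snapshots also differ from positional strategies, since a minimal witness may branch.

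The closest technical relatives of Theorem 10 are the trichotomies for regular path queries of Bagan, Bonifati and Groz [1] and of Martens, Niewerth and Popp [8]. They classify the complexity of finding one simple path or trail. Their tractable languages allow a factor to be deleted between two long loops, which in [8] must start with the same letter. Condition (S) demands deletion even when only the right-hand loop is present. The difference matters: $aba^*c$ is tractable in [8] but violates (S).

Our upper bound borrows two ideas from that work: automaton components with one state per letter, and jumps to later components. The colouring that makes different witnesses compatible has no counterpart there. The cyclic assignment of colours in the proof of Theorem 14 is McNaughton's wrap-around rule from scheduling [9].

## 7 Conclusion and future work

For finite deadlock-free systems, the two questions have the following answers.

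*(i) When does minimal natural evidence fit into boundedly many snapshots?* For regular untils, exactly when the decidable conditions of Table 1 hold. In every other case, one snapshot per state is optimal up to a constant factor. The counterexample half of this statement holds for all $\omega$-regular operators.

*(ii) Does the answer change without naturalness?* Yes. Every rational exponent in $(0,1]$ occurs, for operators whose natural evidence needs only boundedly many snapshots. Naturalness, introduced in [10] for readability, can thus save an unbounded factor in the number of pictures.

Two problems remain open.

**Witnesses along infinite paths.** We have not proved a witness dichotomy for all of CTL\*. Our lower bound uses the fact that an accepted path must reach a final state. For other operators, the cycles in our constructions may themselves be accepted.

**The full spectrum.** We do not know which other growth rates $\mathrm{snap}_\varphi$ can have. In particular, we do not know whether it can be unbounded but subpolynomial.

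## References

1. Bagan, G., Bonifati, A., Groz, B.: A trichotomy for regular simple path queries on graphs. J. Comput. Syst. Sci. 108, 29–48 (2020)
2. Bouyer, P., Fijalkow, N., Randour, M., Vandenhove, P.: How to play optimally for regular objectives? In: ICALP (2023). arXiv:2210.09703
3. Bruns, G., Godefroid, P.: Generalized model checking: reasoning about partial state spaces. In: CONCUR (2000)
4. Casares, A., Ohlmann, P.: Positional $\omega$-regular languages. In: LICS (2024). arXiv:2401.15384
5. Clarke, E.M., Jha, S., Lu, Y., Veith, H.: Tree-like counterexamples in model checking. In: LICS, pp. 19–29 (2002)
6. Cranen, S., Luttik, B., Willemse, T.A.C.: Evidence for fixpoint logic. In: CSL. LIPIcs, vol. 41, pp. 78–93 (2015)
7. Jiang, C., Ciardo, G.: Generation of minimum tree-like witnesses for existential CTL. In: TACAS. LNCS, vol. 10805, pp. 328–343 (2018)
8. Martens, W., Niewerth, M., Popp, T.: A trichotomy for regular trail queries. Log. Methods Comput. Sci. 19(4) (2023). arXiv:1903.00226
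9. McNaughton, R.: Scheduling with deadlines and loss functions. Management Science 6(1), 1–12 (1959)
10. Rensink, A.: Visualising CTL witnesses and counterexamples — extended version. arXiv:2604.20253 (2026)

## A Proofs of the Main Results

A *lasso* is a finite path leading into a cycle. Every non-empty $\omega$-regular language contains a word spelled by a lasso.

### Compatibility and the two examples

**Proof of Lemma 4.** Let $E$ be evidence for $s$, and let $N$ be a completion of $E|_s$. Rename the states of $N$ outside $E|_s$ to fresh ones. Add the remaining states of $E$ with their transitions, close them, extend their labels to letters, and give the terminal ones self-loops. The result is a completion of $E$ with the same paths from $s$ as $N$. Hence $E|_s$ is evidence too, and it is natural if $E$ is. This proves the first claim.

Reachable fragments of one submodel are compatible. Conversely, let $E$ be the union of pairwise compatible minimal [natural] evidence models $E_s$. Then $E$ is a submodel of the system, and $E|_s=E_s$ by the first claim. ∎

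**Proof of Proposition 6.** Let $E$ be a witness for $t_i$ in the corridor, with $i<n$. Complete $E$ using the original labels and self-loops at terminal states. A satisfying path must visit $t_1$ and then $t_n$. So $E$ contains all transitions of the path $t_i\cdots t_1\cdots t_n$.

Moreover, $E$ records $p$ at $t_1$, $q$ at $t_n$, and $\neg q$ at $t_2,\dots,t_i$, since flipping any one of these values falsifies $\varphi_0$ at $t_i$. These transitions and values suffice.

Hence a minimal [natural] witness for $t_i$ contains all states, has backward transitions exactly at $t_2,\dots,t_i$, and labels $t_n$ by $\{q\mapsto1\}$. A counterexample for $t_n$ must record $\neg p$ at $t_n$. So no two states have compatible minimal [natural] evidence. ∎

**Proof of Proposition 7.** Take the chain $s_1\to\dots\to s_n$ with a self-loop at $s_n$, where $p$ holds everywhere and $q$ only at $s_n$. For $i<n$, let $E_i$ be the open path from $s_i$ to $s_n$ that records only $\mathsf{AG}\,p$ at $s_i$ and $q$ at $s_n$. It is a witness for $s_i$.

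Let $E$ be any witness for $s_i$ whose states are all reachable from $s_i$.

- It contains the whole path. Otherwise, a self-loop at its last state gives a completion without $q$.
- It records $q$ at $s_n$. Otherwise, $q$ can be made false everywhere.
- It records $\mathsf{AG}\,p$ at $s_i$. Otherwise, $p$ can be made false at $s_i$ alone, which leaves all recorded values correct.

So a submodel that displays $s_i$ has $E_i$ as its fragment reachable from $s_i$. For $i<j<n$, the state $s_j$ has different labels in $E_i$ and $E_j$. Hence $s_1,\dots,s_{n-1}$ need different snapshots. ∎

### Natural counterexamples

Let $s$ violate $\varphi$ in a system $M$, and let the one-letter word $L(s)$ be live. Let $D(s)$ be the set of end states of paths from $s$ that spell live words. Such paths lie entirely in $D(s)$.

The *frontier* of $s$ consists of the successors of $D(s)$ outside $D(s)$. For a frontier state $t$, let $U_t$ be the set of live words spelled by paths from $s$ to predecessors of $t$. Then $\emptyset\ne U_t\subseteq U(L(s),L(t))$.

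**Lemma 16.** *The minimal natural counterexamples for $s$ are exactly the submodels that consist of $D(s)$, closed and totally labelled, and the frontier, open and terminal, where each frontier state $t$ has a label that is minimal among those killing all of $U_t$.*

*Proof.* Consider a model of this shape whose frontier labels kill the sets $U_t$. In a completion, a path from $s$ whose prefixes are all live cannot leave $D(s)$. It is therefore a path of $M$, and spells a word outside $\Pi$. So the model is a natural counterexample.

Conversely, let $E$ be a natural counterexample, and follow a path from $s$ that spells a live word. If it met a state that is open in $E$, we could add to $M$ a transition from that state into a suitable fresh lasso. This would give a completion of $E$ in which $s$ satisfies $\varphi$. By induction along such paths, $D(s)$ is closed in $E$, and hence non-terminal and totally labelled. In particular, the frontier lies in $E$.

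Let $t$ be a frontier state. If its label in $E$ is total, it kills $U_t$. Otherwise $t$ is terminal and open in $E$. Suppose that $ub$ were live for some $u\in U_t$ and some $b$ extending that label. Relabelling $t$ by $b$ in $M$ and attaching a suitable lasso would again give a satisfying completion.

So $E$ contains a model of the stated shape with killing labels. Among those models, the minimal ones are the ones with minimal labels. ∎

**Proof of Theorem 9.** *Upper bound.* Group the violating states by their letter $b$. If $b$ is dead, each state of the group has a minimal natural counterexample consisting of that state alone, and these are compatible.

If $b$ is live, use Lemma 16, and give every frontier state $t$ with letter $a$ the label that (C2) provides for $U(b,a)$. This label kills $U_t$. It is minimal in doing so, because it is minimal for each single word of $U_t$.

It remains to exclude that a state with letter $a$ lies both in the frontier of $s$ and in $D(s')$, for $s,s'$ in the same group. The former gives $U(b,a)\neq\emptyset$. The latter gives a live word that starts with $b$ and ends with $a$. This word is undecided because $s'$ violates $\varphi$, contradicting (C1).

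*Failure of (C1).* Take $u\in U(b,a)$, an undecided word $u'$ that starts with $b$ and ends with $a$, and a lasso word $w$ with $u'w\notin\Pi$. Let $m\ge2$. For $1\le i\le m$, create a state $s_i$ and two paths from it that share only $s_i$. They spell $u$ and $u'$, and end in $e_i$ and $t_i$ respectively. Add a transition from $t_i$ to a fresh lasso spelling $w$, and transitions $e_i\to t_j$ for all $j\ne i$.

Every infinite path from $s_i$ either spells $u'w$ or begins with the dead word $ua$. So $s_i$ violates $\varphi$, the state $t_i$ lies in $D(s_i)$, and every other $t_j$ lies in the frontier of $s_i$. By Lemma 16, no two of the $s_i$ have compatible minimal natural counterexamples. The system has $O(m)$ states.

*Failure of (C2).* Let (C2) fail for $b,a$. Let $\Lambda$ be the set of labels contained in $a$, and $d=|\Lambda|$. For each $\lambda\in\Lambda$, choose $u_\lambda\in U(b,a)$ of which $\lambda$ is not a minimal killer.

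For large $m$ there are functions $f_1,\dots,f_m\colon\{1,\dots,m\}\to\Lambda$ such that every $d$-element set is mapped onto $\Lambda$ by some $f_j$. Indeed, uniformly random functions fail to have this property with probability at most $m^d(1-d^{-d})^m$, which is less than $1$ for large $m$.

Create states $t_0,\dots,t_m$ with letter $a$ and self-loops. For $1\le i\le m$, create a state $s_i$ and, for each $\lambda$, a path from $s_i$ that spells $u_\lambda$ and ends in $e_{i,\lambda}$. These paths share only $s_i$. Add the transitions $e_{i,\lambda}\to t_0$ for all $\lambda$, and $e_{i,f_j(i)}\to t_j$ for $j\ge1$. There are $O(m)$ states, and every $s_i$ violates $\varphi$.

By Lemma 16, a minimal natural counterexample for $s_i$ labels $t_j$ with a minimal killer of $u_{f_j(i)}$. Suppose that one snapshot displays $d$ of the $s_i$. Choose $f_j$ that maps their indices onto $\Lambda$, and let $\lambda$ be the label of $t_j$ in the snapshot. Then $\lambda$ is a minimal killer of $u_\lambda$, a contradiction. So at least $m/d$ snapshots are needed. ∎

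### Natural witnesses

Fix a regular until. A state of a system is *final* if its letter is. A *route* is a finite path that spells a word of $A^*B$, and it is *accepted* if that word is in $K$.

**Lemma 17.** *A natural submodel $E$ of a system is a witness for $s$ if and only if it has a state $t$ with the following property: for every letter $b$ extending the label of $t$ in $E$, there is a path in $E$ from $s$ to $t$ whose states before the last spell a word $u$ with $ub\in K$.*

*A minimal natural witness is the union of any choice of such paths, one for each $b$. All its states are open, and $t$ is both its only final state and its only terminal state.*

*Proof.* The condition is sufficient, because non-terminal states keep their letters in every completion.

If it fails, choose for every state $t$ a letter $b_t$ for which it fails. Label each $t$ by $b_t$, add self-loops at terminal states, and close all states. A route cannot use an added self-loop, because it would then stay in that state, and its last letter would occur twice. So an accepted route from $s$ would be a path of $E$ ending in some $t$, contrary to the choice of $b_t$. Hence $E$ is not a witness.

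For the second part, let $b$ be the letter of $t$ in the system. This shows that $t$ is final. All earlier states on the chosen paths are non-final, so they differ from $t$. The union of the paths, with all states open, is a natural witness by the first part. ∎

In particular, every natural witness contains an accepted route, and every accepted route contains a minimal natural witness.

The *type* $\tau(w)$ of $w\in A^*B$ is the pair consisting of its first letter and $\mathrm{Pre}(w)$. As $K$ is regular, the number $N$ of types is finite. We write $\tau\le\tau'$ if the letters agree and the set of $\tau$ is contained in that of $\tau'$. For $a\in A$, the type $\tau(aw)$ depends only on $a$ and $\tau(w)$. We denote it by $a\cdot\tau(w)$, and note that this operation is monotone.

The *type graph* has the edges $a\cdot\tau\to\tau$. A type is *recurrent* if it lies on a cycle. Paths in this graph correspond to removing prefixes, so (S) is equivalent to:

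> $(*)$ If $\tau'$ is recurrent, is reachable from $\tau$, and has the same letter as $\tau$, then $\tau\le\tau'$.

**Proof of Theorem 10, upper bound.** Assume $(*)$. Then a strongly connected component of the type graph contains at most one type with a given letter.

For every satisfying state of a system $M$, choose an accepted route from it. The types of the suffixes of its word pass through a sequence $Z_1,\dots,Z_\ell$ of distinct components. There are at most $2^N$ such sequences. It therefore suffices to treat the set $X$ of states that share one sequence.

Call the indices $1,\dots,\ell$ *levels*. Level $i$ is *recurrent* if the types in $Z_i$ are, and *transient* otherwise. The component $Z_\ell$ is a single type with a final letter, so level $\ell$ is transient. All other levels have only non-final letters.

*Step 1: a layered graph.* A *node* is a pair $(t,i)$ such that $Z_i$ contains a type with letter $L(t)$. Call that type $\tau(t,i)$. There is a *step* from $(t,i)$ to $(t',i')$ if

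- $t$ is non-final and $t\to t'$;
- $i\le i'$, with $i<i'$ if $i$ is transient; and
- $\tau(t,i)\le L(t)\cdot\tau(t',i')$.

A node is *viable* if some sequence of steps, possibly empty, leads from it to level $\ell$. By induction and monotonicity, such a sequence from $(t,i)$ follows a route whose word $w$ satisfies $\tau(t,i)\le\tau(w)$. For $s\in X$, the node $(s,1)$ is viable, and the set of $\tau(s,1)$ contains $\epsilon$.

*Step 2: taking all shortcuts.* Let $\mathrm{top}(t)$ be the largest recurrent level $i$ for which $(t,i)$ is viable, or $0$ if there is none. A viable node $(t,i)$ is *reduced* if $i\ge\mathrm{top}(t)$. If it is not reduced, then $(*)$ gives $\tau(t,i)\le\tau(t,\mathrm{top}(t))$. So every step into $(t,i)$ can be redirected to $(t,\mathrm{top}(t))$.

For each reduced node $(t,i)$ with $i<\ell$, take the first step of a shortest sequence to level $\ell$, and redirect it if its target is not reduced. Call the resulting target $\mathrm{next}(t,i)$. Each application of $\mathrm{next}$ either raises the level, or keeps it and lowers the distance to level $\ell$. So iteration always reaches level $\ell$.

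The *run* of $s\in X$ iterates $\mathrm{next}$ from the reduced node $(s,\max(1,\mathrm{top}(s)))$. The type of this node is at least $\tau(s,1)$, so the run follows an accepted route. Let $E_s$ be a minimal natural witness contained in that route. We use two facts:

- A run has at most one node on each transient level.
- If $(t,i)$ and $(t,j)$ are reduced and $i<j$, then $j>\mathrm{top}(t)$, so $j$ is transient.

*Step 3: colouring.* Define a directed graph $H$ on the states of $M$. It has an edge from $t$ to $t'\ne t$ if iterating $\mathrm{next}$ from some reduced node $(t,i)$ reaches $(t',j)$ for a transient level $j$. Its out-degree is at most $\ell^2$. Every subgraph thus has a vertex of total degree at most $2\ell^2$, so $H$ has a proper colouring $\chi$ with $2\ell^2+1$ colours.

The *signature* of $s\in X$ consists of the label of the final state in $E_s$ and, for every transient level $j$, the following data:

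- whether the run of $s$ has a node $(t,j)$;
- if so, the colour $\chi(t)$; and
- if so, the set of levels $i$ for which $\mathrm{next}(t,i)$ is defined and $E_s$ contains the transition from $t$ to the state of $\mathrm{next}(t,i)$.

There are at most $3^{|P|}\big(1+(2N^2+1)2^N\big)^N$ signatures.

*Step 4: equal signatures give compatible witnesses.* Let $s$ and $s'$ have the same signature, and let $t$ lie in both $E_s$ and $E_{s'}$. We apply Lemma 17. If $t$ is final, it is open and terminal in both, and its labels agree by the signature. Otherwise it is open, non-terminal and totally labelled in both, and it remains to compare its successors.

Let $j$ be the largest level at which either run visits $t$. Say that the run of $s$ does so. If neither run visits $t$ at another level, then in both witnesses the only successor of $t$ is the one given by $\mathrm{next}(t,j)$.

Otherwise $j$ is transient. By the signature, the run of $s'$ has a node $(t',j)$ with $\chi(t')=\chi(t)$. That run also has a node $(t,i)$ with $i\le j$. If $i=j$, then $t'=t$. If $i<j$, then $(t',j)$ comes after $(t,i)$ on the run. So $t'\ne t$ would be an edge of $H$ with equally coloured ends, and again $t'=t$.

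The two signatures at level $j$ therefore both describe $t$, and they list the same outgoing transitions. By Lemma 4, one snapshot per signature suffices. ∎

**Proof of Theorem 10, lower bound.** Let $u,v,x,w$ violate (S), and let $a$ be the first letter of $v$, $x$ and $w$. Then $uvw\in K$, $uw\notin K$, and $\mathrm{Pre}(x^iw)=\mathrm{Pre}(w)$ for all $i$. The language $K$ has a finite number $Q$ of left quotients. After replacing $x$ by a power, we may assume that all $ux^i$ with $i\ge1$ have the same left quotient.

A *$z$-arc* is a path with fresh inner states whose states before the last spell $z$. We build a system with $O(m)$ states from the following parts:

- *junctions* $j_0,\dots,j_m$ with letter $a$;
- *forward* $x$-arcs from $j_i$ to $j_{i+1}$, for $0\le i<m$;
- an *exit* path from $j_m$ that spells $w$ and ends in a state $t$ with a self-loop; and
- for $1\le i\le m$, a state $s_i$ with a $u$-arc to $j_i$, where $s_i=j_i$ if $u=\epsilon$.

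The state $t$ is the only final state. The remaining arcs depend on a case distinction.

*Case 1: $uxyw\in K$ for some $y\in aA^*$.* Add *backward* $x$-arcs from $j_i$ to $j_{i-1}$, and a $y$-arc from $j_0$ to itself. Each $s_i$ satisfies $\varphi$, because $ux^iyx^mw\in K$.

Let $G_i$ consist of the $u$-arc of $s_i$, the backward arcs leaving $j_1,\dots,j_i$, the $y$-arc, the forward arcs and the exit. A route from $s_i$ that avoids the $y$-arc spells a word in $ux^*w$, so it is not accepted. Every accepted route from $s_i$ therefore traverses all of $G_i$.

Conversely, every route from $s_i$ has a counterpart in $G_i$ that spells the same word. Indeed, a maximal stretch of $x$-arcs starts in $j_i$ or $j_0$ and ends in $j_0$ or $j_m$. Its number of arcs exceeds that of the direct way by an even number. The excess can be spent at the start, going back and forth between $j_i$ and $j_{i-1}$, respectively between $j_0$ and $j_1$.

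By Lemma 17, every minimal natural witness for $s_i$ has exactly the transitions of $G_i$. For $i<i'$, the graphs $G_i$ and $G_{i'}$ give $j_{i'}$ different successors. So $m$ snapshots are needed.

*Case 2: there is no such $y$.* Add a $v$-arc from every $j_i$ with $i\ge1$ to $j_0$. Each $s_i$ satisfies $\varphi$, because $uvx^mw\in K$.

A route from $s_i$ that first leaves $j_i$ by another way than its $v$-arc spells $uw$, $uxw$, or $uxyw$ with $y\in aA^*$. None of these is in $K$. So every natural witness for $s_i$ contains the $v$-arc of $j_i$, and consequently all junctions.

In a minimal natural witness, choose the paths of Lemma 17 as short as possible. Such a path never arrives at $j_0$ twice with the same left quotient, since the part in between could be cut out. So the witness contains at most $|\Sigma|Q$ of the $v$-arcs.

Compatible witnesses share all junctions, and hence contain the same $v$-arcs. One snapshot thus displays at most $|\Sigma|Q$ of the $s_i$, and $\Omega(m)$ snapshots are needed. ∎

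**Proof of Corollary 11.** The number $\mathrm{nsnap}$ lies between the maximum and the sum of $\mathrm{nsnap}^+$ and $\mathrm{nsnap}^-$. So the bounds follow from Theorems 9 and 10.

Whether a word is live, undecided or killed by a given label depends only on the state it reaches in a deterministic automaton for $K\Sigma^*$. Hence (C1) and (C2) are finite checks. The type graph is finite and computable, so $(*)$ is decidable too. ∎

### Minimal evidence

We now consider $\varphi_{r,k}$ and put $\alpha=1-\log_rk$.

Membership in $K_0$ is local. A word belongs to $K_0$ exactly if it starts with $\gamma_0$, ends with a goal, and has only *admissible* pairs of consecutive letters. These are $\gamma_0\gamma_i$, $\gamma_i\eta$, $\eta\gamma_i$ and $\gamma_ig$, for $1\le i\le r$ and $g\in\Delta_i\setminus\{\eta\}$.

A *chain* is a system that consists of a path of distinct states spelling a word of $K_0$, with a self-loop at its last state. A label contained in the letter of a chain state is *adequate* if all its clean extensions

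- (a) equal $\gamma_i$, at a state with letter $\gamma_i$;
- (b) lie in $\Delta_i$, at a hub that follows mode $\gamma_i$;
- (c) lie in $\Delta_i\setminus\{\eta\}$, at the last state, if it follows mode $\gamma_i$.

**Lemma 18.** *A submodel of a chain is a witness for the first state if and only if it contains all transitions of the path and all its labels are adequate. In case (b), the minimal adequate labels are $\{x_I\mapsto1\}$ and $\{x'_I\mapsto1\}$ with $i\in I$.*

*Proof.* Suppose that the condition holds, and follow the path in a completion up to its first final letter. Such a letter exists by (c). If it is dirty, the word read is in $K$. Otherwise all letters read are clean. By (a) to (c), the word then agrees with the chain until it ends in a goal of the appropriate $\Delta_i$. So it lies in $K_0$.

For the converse, suppose first that a transition of the path is missing. Replacing it in the chain by a self-loop at its source gives a completion in which no final state is reachable from the first state.

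Now suppose that the label of a state $t$ is inadequate. Replace the letter of $t$ in the chain by an offending clean extension. In case (a), choose one that differs from $\gamma_i$ in exactly one base proposition, so that it is none of the $\gamma_j$. The only path from the first state is clean and has no final letter before $t$. Hence a prefix in $K$ would lie in $K_0$ and include the position of $t$. The new letter is not permitted at that position, except when it is $\eta$ in case (c). In that case the self-loop repeats $\eta$ forever, and no final letter occurs.

Finally, the labels listed for case (b) are adequate. A label that contains none of them has a clean extension in which all $x_I$ with $i\in I$ are false, so it is inadequate. ∎

Whether a model is a minimal witness does not depend on the system that surrounds it. Hence, in any system, an open path of distinct states along a word of $K_0$, with minimal adequate labels, is a minimal witness.

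**Proof of Theorem 14.** *Lower bound.* Let $T_0$ be a single state with letter $\gamma_0$. Let the root of $T_{h+1}$ be a hub with $r$ predecessors, labelled $\gamma_1,\dots,\gamma_r$. Each of them has the root of its own copy of $T_h$ as predecessor. Continue the root of $T_h$ by a $\gamma_1$-state and then by a goal state in $\Delta_1$ with a self-loop.

This system has $O(r^h)$ states, of which $r^h$ are labelled $\gamma_0$. The part reachable from each of these is a chain.

Fix a snapshot. All $\gamma_0$-states that it displays through a given hub see the same label there. By Lemma 18, they enter that hub from at most $k$ modes. By induction on $h$, the snapshot displays at most $k^h$ of the $\gamma_0$-states. So at least $(r/k)^h=(r^h)^\alpha$ snapshots are needed, which gives $\Omega(n^\alpha)$.

*Upper bound.* Let $M$ be a system with at most $n$ states. We cover its states by three groups.

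**1. Violating states need one snapshot.** For such a state $s$, let $E_s$ consist of the states on those paths from $s$ that are non-final before their last state. All are totally labelled. The non-final ones are closed, and the final ones are open and terminal. In a completion, every path from $s$ agrees with a path of $M$ up to its first final state, or forever. So $E_s$ is a counterexample.

Every counterexample for $s$ contains $E_s$. Otherwise, take the first state on one of these paths that lacks a value, or that is non-final and open. In $M$, give it a dirty letter, respectively a new dirty successor with a self-loop. This yields a satisfying completion.

So $E_s$ is minimal. The way a state appears in $E_s$ does not depend on $s$, so all $E_s$ are compatible.

**2. States with a route to a dirty state need one snapshot.** For each such state that is non-final, keep the first transition of a shortest such route. Leave all states open. Label a dirty state by one pair of disagreeing twins. Label a non-final state by a minimal label, contained in its letter, that has no goal extension. Every reachable fragment is then a path, and is a witness by the first disjunct of $\varphi_{r,k}$.

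To prove minimality, note first that each label chosen for a non-final state has a non-final extension other than $\gamma_0$. This needs an argument only when the letter is $\gamma_0$ itself. There, excluding goals requires setting $x_I$ or $x'_I$ to $0$ for every $I$, and nothing else. So the all-false letter is an extension.

Now take a proper submodel of such a path, and let $t$ be the first state that has lost a value or its transition. Complete the states before $t$ by non-final letters other than $\gamma_0$, and treat $t$ as follows.

- If $t$ is non-final and has lost a value, give it a goal letter.
- If $t$ is dirty and has lost a value, give it a clean letter other than $\gamma_0$, and a self-loop.
- If $t$ has only lost its transition, give it a non-final letter other than $\gamma_0$, and a self-loop.

Complete the rest arbitrarily. No path from the first state starts with $\gamma_0$ or meets a dirty letter before a goal. So the submodel is not a witness.

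**3. States with a route in $K_0$ need at most $rkn^\alpha$ snapshots.** Call these states *sources*. Keep only the transitions with admissible letter pairs. For every non-final state that can then reach a goal, keep the first transition of a shortest path to one. Discard the states that are not reachable from a source. This leaves a forest directed towards goal states, whose leaves are the sources. The path from every source spells a word of $K_0$.

Call a colouring of sources *good* at a hub if the sources of any one colour enter that hub from at most $k$ modes. Let $n(t)$ be the number of sources whose paths contain $t$.

*Claim.* These sources have a colouring with $\kappa(t)$ colours that is good at all hubs in the subtree rooted at $t$, where
$$\kappa(t)+k-1\le k\,n(t)^\alpha.$$

We prove the claim by induction on the subtree. For a source, take $\kappa(t)=1$. For any other state that is not a hub, let the subtrees share colours, and take the maximum.

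Now let $t$ be a hub. For each mode $i$ from which it is entered, let $n_i$ be the number of sources entering from that mode. Let $\kappa_i$ be the maximum of $\kappa$ over the predecessors with letter $\gamma_i$, so that $\kappa_i+k-1\le kn_i^\alpha$. Put

$$\kappa(t)=\max\Big(\max_i\kappa_i,\ \Big\lceil\tfrac1k\sum_i\kappa_i\Big\rceil\Big).$$

Arrange $\kappa(t)$ colours in a circle, and lay out intervals of lengths $\kappa_i$ consecutively around it. No interval repeats a colour, and each colour lies in at most $k$ intervals. Rename the colours of the subtrees of mode $i$ injectively into the $i$th interval. The result is good at $t$, and remains good within the subtrees.

If $\kappa(t)=\max_i\kappa_i$, the required bound is inherited. Otherwise at least $k+1$ modes occur, and

$$\kappa(t)+k-1\ \le\ \frac{\sum_i\kappa_i+(k+1)(k-1)}{k}\ \le\ \frac1k\sum_i(\kappa_i+k-1)\ \le\ \sum_in_i^\alpha\ \le\ r^{1-\alpha}n(t)^\alpha\ =\ k\,n(t)^\alpha.$$

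The last inequality follows from concavity, since there are at most $r$ summands. This proves the claim.

Different trees can share colours, so $kn^\alpha$ colours suffice for the forest. Split each colour class into $r$ classes, according to the last mode on the path of the source. For each class, take the union of its paths, with all states open, and label it as follows.

- At a state with letter $\gamma_i$, record the values of all base propositions.
- At a hub, record $\{x_I\mapsto1\}$, where $I$ contains the at most $k$ modes from which the class enters.
- At a goal state, record a minimal label that is adequate for the last mode of the class.

These are minimal adequate labels on every path. By Lemma 18, the result displays the whole class. Altogether, $\mathrm{snap}_{\varphi_{r,k}}(n)\le2+rkn^\alpha$.

*Natural evidence.* Let $uvw\in K$, where $v$ and $w$ start with the same letter. If $w$ ends in a dirty letter, then $uw\in K$. Otherwise $uw\in K_0$, because membership in $K_0$ is local. So (S) holds.

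Every word of $A^+$ is live, since a dirty letter may follow. Hence $u\in U(b,a)$ implies that $u\in A^+$ and that $a$ is a goal. No word ending in a goal is undecided, which gives (C1). Every proper sublabel of $a$ has a dirty extension, so $a$ itself is a minimal killer of every such $u$. This gives (C2). By Corollary 11, $\mathrm{nsnap}_{\varphi_{r,k}}(n)=O(1)$. ∎
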